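# Beyond the SVD: Optimal Subspace Selection for Low-Rank Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

LDAdam updates an $n\times m$ weight matrix in a subspace of rank $r$ and stores the rest of the gradient in an error buffer. It aims for the top singular subspace, which minimizes the error of the current step. We ask which subspaces minimize the error over the whole run. When gradient noise dominates and its stable rank is large compared with $r$, we answer with the exact leading constant, against all causal rules of average rank $r$. The SVD is optimal for a particular quadratic cost, determined by the noise. When the rows of the noise are uncorrelated and share one covariance, we solve the problem for every cost $\operatorname{tr}(RHR^\top)$: the optimal rule is an SVD in a metric given by a Riccati equation. In the Frobenius norm, the plain SVD can lose a factor of order $\sqrt{n/r}$. For isotropic Gaussian noise, we also find the limiting spectrum of the buffer in closed form.

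## 1 Introduction

Low-rank optimizers save memory by keeping gradient statistics in a small subspace (Zhao et al., 2024). LDAdam (Robert et al., 2025) changes this subspace at every step, and its generalized error feedback retains whatever the projection removes from the gradient and the momentum. We call the gradient mass that has been received but not yet applied the *backlog*. It measures how far the optimizer lags behind uncompressed steps, and its mean square enters the convergence proofs of error feedback methods.

The subspace is chosen to approximate a truncated singular value decomposition (SVD). By the Eckart–Young theorem, this is the best choice for one step. With error feedback, however, the residual of one step is an input of the next, so choosing subspaces is a control problem. Sahu et al. (2021) posed the analogous *total error* problem for sparsification. They considered it intractable and solved a version with the feedback removed. We study the low-rank problem with the feedback in place: how small can the backlog be, and does the SVD attain the minimum?

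**Contributions.** Let $\beta$ be the momentum parameter, $\sigma^2$ the noise variance, and $\Lambda=\frac{1+\beta^2}{1-\beta^2}$. Our first result holds for any noise covariance. Under every rule of average rank $r$, a certain quadratic form of the backlog averages at least $\Lambda\sigma^4/(2r)$, to leading order. Singular value thresholding attains this value (Theorem 1).

We then change the metric of the SVD so that this form becomes the cost of interest. For noise with uncorrelated rows of covariance $\Sigma$, this gives the optimal rule and its value (Theorem 2). For square layers, the optimal squared Frobenius backlog is of order $\Lambda n(\operatorname{tr}\Sigma^{1/2})^2/r$. We also compute the backlog of the plain SVD and its worst-case ratio to the optimum. If the rank must be $r$ at every step, the weighted rule stays within a constant factor of the optimum, while the plain SVD can lose a factor of order $\sqrt{n/r}$ (Theorem 3).

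Finally, for isotropic Gaussian noise, the top-$r$ SVD is asymptotically optimal and the spectrum of its buffer converges to an explicit law (Theorem 4). Without momentum, it is exactly optimal in every dimension and at every time.

## 2 Related work

**Error Feedback.** Error feedback (Seide et al., 2014) is usually analyzed through the worst-case contraction of the compressor (Karimireddy et al., 2019). For rank-$r$ compression, the technique of Stich & Karimireddy (2020) bounds the contribution of noise to the squared buffer norm by $O(\sigma^2n/r)$. Moayedikia (2026) obtains dimension-free bounds by letting the buffer decay, which discards gradient mass. These are upper bounds for given compressors. We know of no earlier lower bound with a sharp constant over all low-rank rules.

**Low-Rank Subspace Selection.** PowerSGD (Vogels et al., 2019), PowerSGD+ (Xie et al., 2025) and Dion (Ahn et al., 2025) all aim for the top singular subspace. Dion's buffer obeys the same recursion (1) as LDAdam's backlog. Without error feedback, anisotropic noise can prevent SVD-based methods from converging (He et al., 2024). Thomas (2026) finds empirically that much of the top gradient subspace is not reproducible across minibatches.

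**Event-Based Sampling.** The closest mathematical work concerns resetting a Brownian motion at a limited rate. Åström & Bernhardsson (2002) computed the performance of threshold resets for a scalar. For vectors, the optimal trigger is an ellipsoid, found from a quartic potential and a Riccati-type equation (Henningsson, 2012; Thelander Andrén et al., 2017). We borrow the quartic potential, and our equation (3) is theirs when $n=1$, up to scaling. In that literature a reset clears the whole state, and only its time is chosen. Here an update has low rank, its direction must be chosen, and momentum makes the reset partial.

**Random Matrices.** Theorem 4 uses a rectangular version of the singular value coupling of Śniady (2002); see Banks et al. (2020) for real square matrices.

**LDAdam Comparison.** For the SVD, Lemma 1 of Robert et al. (2025) bounds the mean squared backlog by $O\big(\sigma^2n^2/((1-\beta)^2r^2)\big)$. For square isotropic Gaussian noise, we show that the true value is asymptotic to $\Lambda\sigma^2n/(4r)$, and that no choice of subspaces improves on it.

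## 3 The Weighted Subspace Selection Algorithm

### 3.1 The Need for a Noise-Aware Selection Rule

**The Backlog Recursion.** Let $g_t\in\mathbb R^{n\times m}$ be the stochastic gradient and $\beta=\beta_1\in[0,1)$. In LDAdam, let $P_t=\mathcal U_t\mathcal U_t^\top$ be the projector onto the current subspace, $M_t$ the back-projected momentum, and $\xi_t$ the error buffer. With $X_t=g_t+\xi_t+\frac{\beta}{1-\beta}M_{t-1}$, its updates read $M_t=(1-\beta)P_tX_t$ and $\xi_{t+1}=(I-P_t)X_t$. The backlog $R_t=\xi_{t+1}+\frac\beta{1-\beta}M_t$ therefore satisfies

$$
X_t=R_{t-1}+g_t,\qquad R_t=X_t-M_t=\big(I-(1-\beta)P_t\big)X_t,\qquad R_0=0. \tag{1}
$$

Thus $R_t=\sum_{s\le t}(g_s-M_s)$. In the analysis of LDAdam, the real and virtual iterates differ by exactly $R_t$, multiplied by the step size and the preconditioner.

A *rule* is any sequence of orthogonal projectors $P_t$ adapted to the history $\mathcal F_t$, which includes $g_t$ and any internal randomness. We write $\operatorname{avg}[a_t]$ for a limit point of $\frac1T\sum_{t\le T}\mathbb E a_t$. All our bounds hold for every limit point. A rule has *budget* $r$ if $\operatorname{avg}[\operatorname{rank}P_t]\le r$ for every limit point. Its *total error* in the metric $H\succ0$ is

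$$J_H=\operatorname{avg}\big[\operatorname{tr}(R_tHR_t^\top)\big].$$

**The Weakness of the Greedy Choice.** Suppose that two components of $X_t$ have equal size, but noise refills one much faster than the other. The SVD ranks them equally. Yet removing the slow component reduces the backlog for longer. This suggests giving less weight to noisy directions.

### 3.2 The Selection Rule

Let $N$ denote the gradient noise, and let $\|\cdot\|$ be the operator norm. Set

$$\Sigma=\tfrac1n\mathbb E[N^\top N],\qquad \tau=\operatorname{tr}\Sigma,\qquad \sigma^2=n\tau,\qquad \kappa=\tau/\|\Sigma\|.$$

We call $\kappa$ the stable rank of the noise. Algorithm 1 changes only the choice of subspace in LDAdam. The case $W=I$ is the *plain* SVD.

> **Algorithm 1: Weighted subspace selection**
>
> **Hyperparameters:** momentum $\beta$, rank $r$, metric $W\succ0$ of size $m\times m$.
>
> For $t=1,2,\dots$:
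> 1. Form $X_t=R_{t-1}+g_t$.
> 2. Let $P_t$ project onto eigenvectors of $X_tWX_t^\top$.
>    - *Threshold version:* take those with eigenvalue above $\ell=\dfrac{n\operatorname{tr}(W\Sigma)}{(1-\beta^2)r}$.
>    - *Fixed-rank version:* take the top $r$.
> 3. Set $M_t=(1-\beta)P_tX_t$ and $R_t=X_t-M_t$.

## 4 Optimality Guarantees

**Analytical Overview.** We work in the regime where the mean gradient is small on average.

**Assumption 1 (Vanishing signal).** We have $g_t=\mu_t+N_t$, where $\mu_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $\frac1T\sum_{t\le T}\mathbb E\|\mu_t\|_F^2\to0$. Given $\mathcal F_{t-1}$, the entries of $N_t$ have the covariance of a fixed centered matrix $N$, with $\sigma^2>0$. Each moment of $\|g_t\|_F$ is bounded uniformly in $t$.

The condition on $\mu_t$ is the usual conclusion of a non-convex convergence theorem, including LDAdam's. The process may depend on the horizon $T$, provided the assumptions hold uniformly.

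**Assumption 2 (Spread noise).** For some $0<\varepsilon\le\frac12\sqrt{1-\beta}$, we have $\|\mu_t\|+\|N_t\|\le\varepsilon\sigma/\sqrt r$ almost surely.

This says that the rank is small compared with the stable rank of the noise. For example, $g_t=\sqrt n\,O_t\Sigma^{1/2}$ with independent Haar orthogonal $O_t$ gives $\varepsilon=\sqrt{r/\kappa}$.

**Arbitrary Noise Covariance.** Define the quadratic form

$$\mathcal Q(R)=\mathbb E\|RN^\top\|_F^2+\tfrac12\,\mathbb E\|R^\top N+N^\top R\|_F^2. \tag{2}$$

**Theorem 1 (What the SVD minimizes).** *Let Assumptions 1 and 2 hold.*

*(a) Every rule with budget $r$ satisfies*
$$\operatorname{avg}[\mathcal Q(R_t)]\ge(1-\varepsilon)^2\,\frac{\Lambda\sigma^4}{2r}.$$
*With $\Lambda$ replaced by $1$, this holds for arbitrary adapted updates $M_t$ of average rank at most $r$, where $R_t=X_t-M_t$.*

*(b) The plain threshold rule has budget $r$ and satisfies*
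$$\operatorname{avg}[\mathcal Q(R_t)]\le(1+2\varepsilon)^2\,\frac{\Lambda\sigma^4}{2r}.$$

**Discussion.** The lower bound covers power iterations, random projections and rules with unlimited memory. In place of Assumption 2, it needs only $\mathbb E\|N_t^\top N_t\|_F^2\le\varepsilon^2\sigma^4/r$ with $\varepsilon<1$. Independent Gaussian rows satisfy this inequality with $\varepsilon^2=r(2/\kappa+1/n)$. The factor $\Lambda$ is the cost of releasing only a fraction $1-\beta$ of each selected component. At LDAdam's default $\beta=0.908$ it is about $10.4$, and no choice of subspaces avoids it.

**Prescribed Costs.** Theorem 1 can be applied to $g_tW^{1/2}$ for any $W\succ0$. Under the next assumption, we can choose $W$ to obtain any $J_H$.

**Assumption 3 (Uncorrelated rows).** $\mathbb E[N_{ia}N_{jc}]=\delta_{ij}\Sigma_{ac}$.

This is, for instance, the covariance of the gradient at the optimum of multi-output least squares with independent isotropic label noise.

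**Theorem 2 (Optimal total error).** *Let Assumptions 1 and 3 hold, and let $H\succ0$. The equation*
$$(n+1)\,W\Sigma W+\operatorname{tr}(W\Sigma)\,W=H \tag{3}$$
*has a unique solution $W\succ0$. Set $\omega=\operatorname{tr}(W\Sigma)$ and*
$$J_H^\star=\frac{\Lambda n^2\omega^2}{2r}.$$

*(a) Suppose that $g_tW^{1/2}$ satisfies Assumption 2, with its own variance $n\omega$. Then every rule with budget $r$ has $J_H\ge(1-\varepsilon)^2J_H^\star$. The threshold rule with metric $W$ has budget $r$ and $J_H\le(1+2\varepsilon)^2J_H^\star$.*

*(b) For $H=I$,*
$$W=2\Big(\omega I+\sqrt{\omega^2I+4(n+1)\Sigma}\Big)^{-1},\qquad \frac{(\operatorname{tr}\Sigma^{1/2})^2}{n+m+1}\le\omega^2\le\frac{(\operatorname{tr}\Sigma^{1/2})^2}{n+1}.$$

*(c) Suppose that $g_t$ satisfies Assumption 2. Then the plain threshold rule has $(1-\varepsilon)^2\le J_I/J^{\rm svd}\le(1+2\varepsilon)^2$, where*
$$J^{\rm svd}=\frac{\Lambda n^2\tau}{r}\cdot\frac{S}{1+S},\qquad S=\operatorname{tr}\big[\Sigma\,(2(n+1)\Sigma+\tau I)^{-1}\big].$$
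*Moreover, $J^{\rm svd}/J_I^\star\le3+\sqrt{n/\kappa}$ for every $\Sigma$. For integers $m\ge n\ge32j$ with $j\ge1$, there is a $\Sigma$ with $\kappa\in[2j,3j]$ for which this ratio is at least $\frac1{56}\sqrt{n/\kappa}$.*

**Discussion.** For the Frobenius cost, $W$ is nearly proportional to $\Sigma^{-1/2}$ on the noisy directions. The optimal rule thus takes the SVD of a regularized version of $X_t\Sigma^{-1/4}$, halfway between the raw and the whitened matrix.

By (3), $W$ is a multiple of the identity exactly when $H$ is proportional to $\Sigma+\frac{\tau}{n+1}I$. The plain SVD therefore minimizes the backlog in the damped noise metric. This supports its use when the curvature of the loss is proportional to that metric.

A few large spikes in $\Sigma$ can violate Assumption 2. For $H=I$ and arbitrary updates, one can apply $j$ eigendirections of $\Sigma$ exactly and use Theorem 2 on the others with budget $r-j$. The lower bound still applies to those other directions with budget $r$, so the gap between the bounds grows only by $r/(r-j)$.

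**Fixed Rank at Every Step.** LDAdam uses the same integer rank $1\le r\le n$ throughout. The next result does not use Assumption 2.

**Theorem 3 (Fixed rank).**

*(a) Under Assumption 1 alone, the fixed-rank rule with the metric (3) satisfies*
$$J_H\le\frac4{1+\beta^2}J_H^\star+\frac{\beta^2}{1-\beta^2}\,n\operatorname{tr}(\Sigma H).$$

*(b) If $m\ge n\ge32r$, there are i.i.d. centered Gaussian gradients for which the fixed-rank rules satisfy*
$$J_I(\text{weighted})\le\frac{17\sigma^2}{1-\beta^2},\qquad J_I(\text{plain})\ge\Big(\frac1{168}\sqrt{\frac nr}-2\Big)\sigma^2.$$

**Discussion.** The last term in (a) is the backlog of uncompressed momentum. The factor $4/(1+\beta^2)$ is below $2.2$ at $\beta=0.908$. In (b), the stable rank of the noise is at most $3r$. So even noise whose energy lies mostly in $2r$ directions can give the top-$r$ SVD a relative backlog that grows with the width. We have not optimized the constants in this example.

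**The Spectrum of the Buffer.** For isotropic noise, we can describe the fixed-rank SVD in detail.

**Theorem 4 (Isotropic Gaussian noise).** *Let $r<n\le m$, and let $g_t$ have i.i.d. $\mathcal N(0,1)$ entries, independent of $\mathcal F_{t-1}$. Use the plain fixed-rank rule.*

*(a) Let $\beta=0$, and let $R'_t$ be the backlog of any adapted updates of rank at most $r$. At every time $t$, the vector of singular values of $R'_t$ stochastically dominates that of $R_t$.*

*(b) Fix $\beta\in[0,1)$. Let $n\to\infty$ with $n/m\to\gamma\in[0,1]$, $r/n\to0$ and $tr/n\to\infty$, and set $\ell=\frac{nm}{(1-\beta^2)r}$. Then*
$$\mathbb E\|R_t\|_F^2\sim\mathbb E\|\xi_{t+1}\|_F^2\sim\frac{\Lambda\,n^2m^2}{2r(n+m)}\sim J_I^\star.$$
*The eigenvalues of $X_tX_t^\top/\ell$ with indices $r$ and $r+1$ tend to $1$ in probability. For $Y=X_t$, $R_t$ or $\xi_{t+1}$, the empirical eigenvalue distribution of $YY^\top/\ell$ converges weakly in probability to a law $\nu$ on $[0,1]$. Its Stieltjes transform $G(z)=\int\frac{d\nu(x)}{z-x}$ is the solution, with $G(z)\sim1/z$ at infinity, of*
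$$\gamma zG(z)^2+(1-\gamma)G(z)=\frac1{1-\beta^2}\log\frac{z-\beta^2}{z-1}. \tag{4}$$

**Discussion.** Take square matrices and $\beta=0$. Independent uniformly random subspaces give a backlog asymptotic to $\sigma^2n/r$, and cycling through fixed blocks of rows gives half of this. The SVD gives a quarter, which is the best possible. In this case $G(z)=\sqrt{-\log(1-1/z)/z}$.

For very wide matrices ($\gamma=0$), $\nu$ is uniform on $[\beta^2,1]$. Almost all singular values of the buffer then lie, asymptotically, within a factor $1/\beta$ of one another. For every $\gamma$, the relative spectral gap at the cutoff vanishes.

## 5 Memory Footprint and Runtime

The weighted rule stores $W$, which has $m^2$ entries in general. For $H=I$, $W$ is a function of $\Sigma$, and $\omega$ is the root of a monotone scalar equation. If $\Sigma$ is diagonal, then $W$ needs $m$ entries. If $\Sigma$ is a multiple of the identity plus a matrix of rank $k$, then $W$ needs $O(mk)$ entries.

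LDAdam's power step would become $\text{Gram-Schmidt}(X_tWX_t^\top\mathcal U_{t-1})$. This adds one product of $W$ with an $m\times r$ matrix. Our upper bounds assume exact eigenvectors and a known $\Sigma$.

## 6 Discussion

We determined the smallest long-run backlog of low-rank error feedback under spread noise, together with a rule that attains it. The results concern the backlog, and we have not tested their effect on training loss.

Three questions remain open. For anisotropic noise, our sharp constant uses an average rank budget, and we prove only a constant-factor guarantee at fixed rank. Without Assumption 3, the optimal Frobenius rule is unknown. Finally, our lower bounds apply to the warm-started power iteration, but we do not know how close it comes to them.

## A Deferred Proofs

We write $b=\beta^2$. The singular values of $Y$ are $s_1(Y)\ge s_2(Y)\ge\dots$, and $\lambda_i(Y)=s_i(Y)^2$. We pass to a subsequence of horizons along which the averages under consideration converge. Define

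$$A_t=R_t^\top R_t,\quad F_t=X_t^\top P_tX_t,\quad D_t=R_{t-1}^\top N_t+N_t^\top R_{t-1},\quad Z_t=N_t^\top N_t.$$

The Gram matrix of $R_{t-1}+N_t$ is $A_{t-1}+D_t+Z_t$. Given $\mathcal F_{t-1}$, the means of $D_t$ and $Z_t$ are $0$ and $n\Sigma$. For $C\succeq0$ commuting with $\Sigma$, put

$$\mathcal Q_C(R)=2n\operatorname{tr}(C\Sigma R^\top R)+\mathbb E\operatorname{tr}\big(C(R^\top N+N^\top R)^2\big).$$

Then $\mathcal Q=\mathcal Q_{I/2}$.

### A.1 Key Lemmas

**Lemma 1 (Balance).** *Let Assumption 1 hold, and suppose that each moment of $\|R_t\|_F$ is bounded uniformly in $t$. Then*
$$(1-b)\operatorname{avg}[F_t]=n\Sigma. \tag{5}$$
*If $P_t$ also commutes with $X_tX_t^\top$, then for every $C\succeq0$ commuting with $\Sigma$,*
$$(1-b^2)\operatorname{avg}[\operatorname{tr}(CF_t^2)]=\operatorname{avg}\big[2n\operatorname{tr}(C\Sigma A_{t-1})+\operatorname{tr}\big(C(D_t+Z_t)^2\big)\big]. \tag{6}$$

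*Proof.* By (1), $A_t=X_t^\top X_t-(1-b)F_t$. In the commuting case $F_t(X_t^\top X_t-F_t)=0$, so also $A_t^2=(X_t^\top X_t)^2-(1-b^2)F_t^2$.

In both identities, replace $X_t^\top X_t$ by $A_{t-1}+D_t+Z_t$. The error is at most a constant times $\|\mu_t\|_F(1+\|R_{t-1}\|_F+\|N_t\|_F+\|\mu_t\|_F)^3$, whose average is zero by Cauchy–Schwarz. Now take expectations and average over $t$. The terms $A_t-A_{t-1}$ and $A_t^2-A_{t-1}^2$ telescope, which leaves (5) and (6). ∎

**Lemma 2 (Thresholding).** *Under Assumptions 1 and 2, the plain threshold rule has budget $r$. For $C\succeq0$ commuting with $\Sigma$, set $K=\Lambda\sigma^2n\operatorname{tr}(C\Sigma)/r$. Then*
$$(1-\varepsilon)^2K\le\operatorname{avg}[\mathcal Q_C(R_t)]\le(1+2\varepsilon)^2K.$$

*Proof.* Here $\ell=\sigma^2/((1-b)r)$. So $\|g_t\|\le\delta\sqrt\ell$, where $\delta=\varepsilon\sqrt{1-b}\le\min(\varepsilon,1-\beta)$. If $\|R_{t-1}\|\le\sqrt\ell$, then $\|X_t\|\le(1+\delta)\sqrt\ell$. Since $\beta(1+\delta)\le1$, it follows that $\|R_t\|\le\sqrt\ell$. Hence Lemma 1 applies, and every nonzero eigenvalue of $F_t$ lies in $[\ell,(1+\varepsilon)^2\ell]$.

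By (5), $\ell\operatorname{avg}[\operatorname{rank}P_t]\le\operatorname{avg}[\operatorname{tr}F_t]=r\ell$, which proves the budget. Also $\ell F_t\preceq F_t^2\preceq(1+\varepsilon)^2\ell F_t$. By (5) again, the left side of (6) lies in $[K,(1+\varepsilon)^2K]$.

For sequences of symmetric matrices, $|Y|_C=\operatorname{avg}[\operatorname{tr}(CY_t^2)]^{1/2}$ satisfies the triangle inequality. Put $x=\operatorname{avg}[2n\operatorname{tr}(C\Sigma A_{t-1})]\ge0$. The right side of (6) is $x+|D+Z|_C^2$, while $\operatorname{avg}[\mathcal Q_C(R_t)]=x+|D|_C^2$. The square roots of these two numbers differ by at most $|Z|_C$. Finally, $Z_t^2\preceq(\varepsilon^2\sigma^2/r)Z_t$ gives $|Z|_C^2\le\varepsilon^2K$. ∎

For $c>0$, define the potential

$$\Phi(Y)=\|(cI-Y^\top Y)_+\|_F^2=\sum_{i=1}^m\big(c-\lambda_i(Y)\big)_+^2.$$

It takes values in $[0,mc^2]$. Its gradient $-4Y(cI-Y^\top Y)_+$ is bounded, so $\Phi$ is Lipschitz.

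**Lemma 3 (Effect of one unit of rank).** *For all matrices $Y,M$ and every orthogonal projector $P$,*
$$\Phi(Y-M)-\Phi(Y)\le c^2\operatorname{rank}M,\qquad \Phi\big((I-(1-\beta)P)Y\big)-\Phi(Y)\le\frac{c^2}\Lambda\operatorname{rank}P.$$

*Proof.* If $M$ has rank $k$, Weyl's inequality gives $\lambda_i(Y-M)\ge\lambda_{i+k}(Y)$ for $i\le m-k$. The remaining $k$ terms of $\Phi(Y-M)$ are at most $c^2$ each. This proves the first bound, and the second for $\beta=0$.

Let $\beta>0$. The matrix $I-(1-\beta)P$ is a product of $\operatorname{rank}P$ factors $I-(1-\beta)uu^\top$ with unit vectors $u$, so it suffices to treat one factor. It subtracts $(1-b)Y^\top uu^\top Y$ from $Y^\top Y$. The new eigenvalues therefore interlace the old ones: $\lambda_{i+1}\le\lambda_i'\le\lambda_i$. Let $U$ be an orthonormal basis of the range of $Y$. The matrix determinant lemma gives

$$\prod_{i\le\operatorname{rank}Y}\frac{\lambda_i'}{\lambda_i}=1-(1-b)\|U^\top u\|^2\ge b.$$

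So the intervals $(\lambda_i',\lambda_i)$ are disjoint, and their union $\mathcal I$ satisfies $\int_{\mathcal I}dx/x\le\log(1/b)$.

Put $a=c/(1+b)$ and $\psi(x)=2(c-x)_+-2ba^2/x$. Since $x(c-x)-ba^2=(x-ba)(a-x)$, the function $\psi$ is nonnegative exactly on $[ba,a]$. The increase of $\Phi$ is thus

$$\int_{\mathcal I}2(c-x)_+\,dx\le\int_{ba}^a\psi(x)\,dx+2ba^2\log\frac1b=\int_{ba}^a2(c-x)\,dx=\frac{c^2}\Lambda.\qquad∎$$

**Lemma 4 (Monotonicity).** *Let $n\le m$, and let $g$ be a standard Gaussian $n\times m$ matrix. If $s_i(Y)\le s_i(Y')$ for all $i$, then the vector $s(Y'+g)$ stochastically dominates $s(Y+g)$.*

*Proof.* Stochastic order is closed under weak limits. We may therefore assume that each of $Y,Y'$ has distinct positive singular values. Let $B_v$ be a standard matrix Brownian motion. The squared singular values of $Y+B_v$ never collide and solve

$$d\lambda_i=2\sqrt{\lambda_i}\,dw_i+\Big(m+\sum_{j\ne i}f(\lambda_i,\lambda_j)\Big)dv,\qquad f(x,y)=\frac{x+y}{x-y}, \tag{7}$$

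with independent Brownian motions $w_i$. For $m\ge n$, this system has a unique strong solution (Bru, 1989; Graczyk & Małecki, 2013).

Drive the two solutions $\lambda,\lambda'$ by the same $w$. The quadratic variation of $\lambda_i-\lambda_i'$ grows at rate at most $4|\lambda_i-\lambda_i'|$, so its local time at zero vanishes. By Tanaka's formula, $\sum_i(\lambda_i-\lambda_i')_+$ has drift

$$\sum_{i\in\mathcal J}\sum_{j\ne i}\big[f(\lambda_i,\lambda_j)-f(\lambda_i',\lambda_j')\big],\qquad\mathcal J=\{i:\lambda_i>\lambda_i'\}.$$

The terms with $j\in\mathcal J$ cancel by antisymmetry. The others are nonpositive, because $\partial_xf\le0\le\partial_yf$ on each of the convex regions $x>y\ge0$ and $y>x\ge0$. So $\sum_i(\lambda_i-\lambda_i')_+$ is a nonnegative local supermartingale started at zero. It vanishes identically, and we take $v=1$. ∎

### A.2 Average-Rank Analysis

**Proof of Theorem 1.** Part (b) is Lemma 2 with $C=I/2$. For (a), recall that $\|Y_+\|_F\le\|Y+V\|_F$ for every symmetric $Y$ and every $V\succeq0$. Taking $V=(A_{t-1}-cI)_+$ gives

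$$\Phi(R_{t-1}+N_t)\le\|(cI-A_{t-1})_+-D_t-Z_t\|_F^2.$$

Expand the square. We use $(cI-A_{t-1})_+\succeq cI-A_{t-1}$, $Z_t\succeq0$, and
$$\|D_t+Z_t\|_F^2\le\frac{\|D_t\|_F^2}{1-\varepsilon}+\frac{\|Z_t\|_F^2}{\varepsilon}.$$
Since $\mathbb E\|Z_t\|_F^2\le\varepsilon^2\sigma^4/r$, we obtain

$$\mathbb E\Phi(R_{t-1}+N_t)\le\mathbb E\Phi(R_{t-1})-2c\sigma^2+\frac{2\,\mathbb E\mathcal Q(R_{t-1})}{1-\varepsilon}+\frac{\varepsilon\sigma^4}r.$$

Adding $\mu_t$ changes $\Phi$ by $O(\|\mu_t\|_F)$, which has average zero. By Lemma 3, passing from $X_t$ to $R_t$ adds at most $rc^2/\Lambda$ on average. Since $\Phi$ is bounded, telescoping yields

$$\frac{2\operatorname{avg}[\mathcal Q(R_{t-1})]}{1-\varepsilon}\ge2c\sigma^2-\frac{rc^2}\Lambda-\frac{\varepsilon\sigma^4}r.$$

For $c=\Lambda\sigma^2/r$, the right side is $(\Lambda-\varepsilon)\sigma^4/r\ge(1-\varepsilon)\Lambda\sigma^4/r$. Shifting the time index does not change the set of limit points. For arbitrary updates, use the first bound of Lemma 3 instead. ∎

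**Proof of Theorem 2.** Let $A=R^\top R$. Assumption 3 gives

$$\mathbb E[R^\top NN^\top R]=\tau A,\qquad\mathbb E[N^\top RR^\top N]=\operatorname{tr}(A)\Sigma,\qquad\mathbb E[(R^\top N)^2]=A\Sigma.$$

Consequently,

$$\mathcal Q_C(R)=\operatorname{tr}\Big(A\big[(2(n+1)\Sigma+\tau I)C+\operatorname{tr}(C\Sigma)I\big]\Big). \tag{8}$$

*The Riccati equation.* Replacing $\Sigma$ by $H^{1/2}\Sigma H^{1/2}$ and $W$ by $H^{-1/2}WH^{-1/2}$ reduces (3) to the case $H=I$. Any solution then satisfies $(n+1)\Sigma=W^{-2}-\omega W^{-1}$, so it commutes with $\Sigma$. If $\Sigma$ has eigenvalues $d_a$, those of $W$ must be

$$w_a=\frac2{\omega+\sqrt{\omega^2+4(n+1)d_a}}.$$

The remaining condition is $\omega=\sum_ad_aw_a$. Its right side is positive, continuous and decreasing in $\omega$, so there is exactly one positive root.

*Part (a).* Recursion (1) is preserved under right multiplication by $W^{1/2}$. The transformed noise satisfies Assumption 3 with covariance $W^{1/2}\Sigma W^{1/2}$. By (8) with $C=I/2$, its form (2), evaluated at $RW^{1/2}$, equals

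$$\operatorname{tr}\big(R\,[(n+1)W\Sigma W+\omega W]\,R^\top\big)=\operatorname{tr}(RHR^\top).$$

Now apply Theorem 1 with variance $n\omega$.

*Part (b).* Put $p_a=d_aw_a$. Then $\sum_ap_a=\omega$ and

$$d_a=p_a\big((n+1)p_a+\omega\big). \tag{9}$$

Thus $\sqrt{d_a}\ge\sqrt{n+1}\,p_a$, which gives the upper bound on $\omega^2$. Cauchy–Schwarz applied to (9) gives $(\sum_a\sqrt{d_a})^2\le(n+1+m)\omega^2$.

*Part (c).* Take

$$C=\frac1{1+S}\big(2(n+1)\Sigma+\tau I\big)^{-1}. \tag{10}$$

Then $\operatorname{tr}(C\Sigma)=S/(1+S)$, and (8) becomes $\mathcal Q_C(R)=\|R\|_F^2$. Lemma 2 gives the bounds on $J_I$.

The ratio $J^{\rm svd}/J_I^\star=2\tau S/((1+S)\omega^2)$ is invariant under scaling of $\Sigma$, so assume $\tau=1$. By (9),

$$\frac{d_a}{2(n+1)d_a+1}\le\frac{(n+1)p_a^2}{2(n+1)^2p_a^2+1}+\omega p_a\le\Big(\frac1{2\sqrt2}+\omega\Big)p_a.$$

Summing over $a$ shows that the ratio is at most $2+1/(\sqrt2\,\omega)$. Equation (9) also gives $\omega\le1$ and $(n+1)p_a\le\sqrt{(n+1)/\kappa}$. Summing (9) then yields $1\le\omega\big(\sqrt{(n+1)/\kappa}+1\big)$. Hence the ratio is at most $3+\sqrt{n/\kappa}$.

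For the last claim, let $\Sigma_j$ be diagonal, with $2j$ entries equal to $1$, $\lceil\sqrt{nj}\rceil$ entries equal to $j/n$, and zeros elsewhere. Then $\operatorname{tr}\Sigma_j^{1/2}\le4j$, and each entry $j/n$ contributes at least $1/(7n)$ to $S$. Therefore

$$2j\le\tau=\kappa\le3j,\qquad\omega^2\le\frac{16j^2}n,\qquad\frac17\sqrt{\frac jn}\le S\le1. \tag{11}$$

The ratio is at least $\tau S/\omega^2\ge\frac1{56}\sqrt{n/j}$. ∎

### A.3 Fixed-Rank Analysis

**Proof of Theorem 3.** For any metric $W$, the fixed-rank rule satisfies
$$\|R_tW^{1/2}\|_F^2\le\big(1-(1-b)r/n\big)\|X_tW^{1/2}\|_F^2.$$
By Minkowski's inequality, each moment of $\|R_t\|_F$ is uniformly bounded. So Lemma 1 applies.

*Part (a).* Let $V_t=W^{1/2}\xi_{t+1}^\top\xi_{t+1}W^{1/2}$. Its rank is at most $n-1$. Its norm is the largest unselected eigenvalue of $X_tWX_t^\top$, which is at most $\operatorname{tr}(F_tW)/r$. By (3),

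$$\operatorname{tr}(\xi_{t+1}H\xi_{t+1}^\top)=(n+1)\operatorname{tr}(V_tW^{1/2}\Sigma W^{1/2})+\omega\operatorname{tr}V_t\le\frac{2n\omega}r\operatorname{tr}(F_tW).$$

By (5), the right side has average $\frac{2n^2\omega^2}{(1-b)r}=\frac4{1+b}J_H^\star$. Finally $A_t=\xi_{t+1}^\top\xi_{t+1}+bF_t$, and (5) gives the remaining term.

*Part (b).* Let the rows of $g_t$ be independent $\mathcal N(0,\Sigma_r)$, with $\Sigma_r$ as in (11). Then $2nr\le\sigma^2\le3nr$. Part (a) and (11) give the bound for the weighted rule.

For the plain rule, we first show that the selected singular values are rarely small. For any fixed $R$, Weyl's inequality gives
$$s_r(R+g_t)+s_r(R-g_t)\ge2s_{2r}(g_t).$$
The matrix $g_t$ contains a standard Gaussian $n\times2r$ block, whose smallest singular value has mean at least $\sqrt n-\sqrt{2r}\ge\frac34\sqrt n$ (Davidson & Szarek, 2001). By symmetry, $\mathbb Es_r(R+g_t)\ge\frac34\sqrt n$. This singular value is 1-Lipschitz in the underlying standard Gaussians. Gaussian concentration therefore shows that the event $\mathcal E_t=\{\lambda_r(X_t)<n/4\}$ has probability at most $e^{-n/32}$.

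Take $C$ from (10), so that $\|C\|\le1/(2r)$. Since $x^2-\frac n4x\ge-\frac{n^2}{64}$ for all $x$,

$$\operatorname{tr}(CF_t^2)\ge\frac n4\operatorname{tr}(CF_t)-\frac{n^2}{128}\mathbf 1_{\mathcal E_t}.$$

The last term has mean at most $n^2e^{-n/32}/128<5\le\sigma^2$.

In (6), the cross term between $D_t$ and $Z_t$ vanishes by symmetry. The Wishart identity $\mathbb EZ_t^2=n\Sigma((n+1)\Sigma+\tau I)$ gives $\mathbb E\operatorname{tr}(CZ_t^2)\le\sigma^2$. Since $\mathcal Q_C(R)=\|R\|_F^2$, equations (5), (6) and (11) yield

$$J_I\ge(1+b)\frac{n^2}4\cdot\frac S{1+S}-2\sigma^2\ge\frac{nr}{56}\sqrt{\frac nr}-2\sigma^2.$$

The claim follows from $nr\ge\sigma^2/3$. ∎

### A.4 Analysis Under Isotropic Noise

**Proof of Theorem 4.** Let $\mathsf T$ multiply the largest $r$ coordinates of a nonnegative vector by $\beta$ and then sort the result. This map preserves coordinatewise order and is 1-Lipschitz. By orthogonal invariance, $s(t)=s(X_t)$ is a Markov chain that can be realized as

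$$s(t+1)=s\big(\operatorname{Diag}(\mathsf Ts(t))+g_{t+1}\big),\qquad s(0)=0. \tag{12}$$

By Lemma 4, its transition preserves stochastic order. Since it starts at zero, $s(t)$ is stochastically increasing in $t$.

*Part (a).* When $\beta=0$, Weyl's inequality gives $s(R_t')\ge\mathsf Ts(R_{t-1}'+g_t)$ coordinatewise, with equality for the SVD rule. The claim follows from Lemma 4 by induction on $t$.

*Part (b).* Put $h=\ell/m=n/((1-b)r)$, so that $h\to\infty$ and $t/h\to\infty$. Define

$$\pi_k(Y)=\frac1n\sum_{i\le n}\Big(\frac{\lambda_i(Y)}\ell\Big)^k,\qquad a_k(t)=\frac1r\sum_{i\le r}\mathbb E\Big(\frac{\lambda_i(X_t)}\ell\Big)^k,\qquad u_k=\frac{1-b^{k+1}}{(k+1)(1-b)}.$$

Both $\mathbb E\pi_k(X_t)$ and $a_k(t)$ increase with $t$, and $\mathbb E\pi_k(X_t)\le a_k(t)$.

**Step 1: Moment identities.** For power sums $p_k=\sum_i\lambda_i^k$, symmetrization gives
$$\sum_{i\ne j}\lambda_i^kf(\lambda_i,\lambda_j)=\sum_{j=1}^kp_jp_{k-j}-kp_k.$$
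By Itô's formula and (7), $\pi_{k+1}$ has drift $\frac{k+1}h\Theta_k$ along a matrix Brownian motion, where

$$\Theta_k=\Big(1+\frac km\Big)\pi_k+\frac nm\sum_{j=1}^k\pi_j\pi_{k-j}.$$

This is a polynomial identity, so it also holds at repeated singular values. Passing from $X_t$ to $R_t$ lowers $\mathbb E\pi_{k+1}$ by $\frac{k+1}hu_ka_{k+1}(t)$. Hence

$$0\le\frac h{k+1}\mathbb E\big[\pi_{k+1}(X_{t+1})-\pi_{k+1}(X_t)\big]=\int_0^1\mathbb E\Theta_k(R_t+B_v)\,dv-u_ka_{k+1}(t). \tag{13}$$

For $k=0$, this gives $a_1(t)\le1$. Summing that case over time and using monotonicity gives

$$1-h/t\le a_1(t)\le1. \tag{14}$$

For $k\ge1$, Hölder's inequality gives $\Theta_k\le(1+2k)\pi_k$. As the drift is nonnegative, $\mathbb E\pi_k(R_t+B_v)\le\mathbb E\pi_k(X_{t+1})$. So (13) implies $u_ka_{k+1}(t)\le(1+2k)a_k(t+1)$. By induction, each $a_k(t)$ is bounded by a constant depending only on $k$ and $\beta$. Since $\pi_k^p\le\pi_{kp}$, each $\pi_k(X_t)$ is bounded in every $L^p$.

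**Step 2: The selected eigenvalues concentrate.** Choose an integer $T\le t$ with $T/h\to\infty$ and $T/\ell\to0$. This is possible because $\ell/h=m\to\infty$.

By Mirsky's inequality, $s_i(T)$ in (12) is 1-Lipschitz in each of $g_1,\dots,g_T$ for the Frobenius norm. The Gaussian Poincaré inequality gives

$$\operatorname{Var}s_i(T)\le T=o(\ell). \tag{15}$$

Together with (14), this shows that $\mathbb Es_1(T)\ge(1-o(1))\sqrt\ell$. Using $\mathbb E\|g\|\le2\sqrt m$, we also have

$$\mathbb Es_1(T)\le\mathbb Es_1(T+1)\le\max\big\{\mathbb Es_{r+1}(T),\,\beta\,\mathbb Es_1(T)\big\}+2\sqrt T+2\sqrt m.$$

The last two terms are $o(\sqrt\ell)$ and $\beta<1$. For large $n$, the maximum must therefore be its first entry, and $\mathbb Es_{r+1}(T)\ge(1-o(1))\sqrt\ell$. By (15) and monotonicity in time, $\lambda_{r+1}(X_t)/\ell\ge1-o(1)$ with probability tending to one.

Let $i$ be uniform on $\{1,\dots,r\}$. The variable $\lambda_i(X_t)/\ell$ is at least $\lambda_{r+1}(X_t)/\ell$ and has mean at most $1$. It therefore tends to $1$ in $L^1$. This proves the claim about the indices $r$ and $r+1$. With the moment bounds of Step 1, it also gives $a_k(t)\to1$ for every $k$ and every sequence with $t/h\to\infty$.

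**Step 3: The moment equations.** Passing from $X_t$ to $R_t$ changes each $\pi_j$ by $O(r/n)$ in every $L^p$. Adding $B_v$ moves each singular value by at most $\|B_v\|$, which is $O(\sqrt m)=o(\sqrt\ell)$ in every $L^p$. So the integral in (13) equals $\mathbb E\Theta_k(X_t)+o(1)$, uniformly in time.

Average (13) over the times in $[t/2,t]$, and separately over those in $[t,2t]$. The telescoping part is $O(h/t)$. Thus both averages of $\mathbb E\Theta_k$ tend to $u_k$. By monotonicity, $\mathbb E\Theta_k(X_t)$ lies between them, and so

$$\mathbb E\Theta_k(X_t)\to u_k. \tag{16}$$

The same holds at time $T$. For $k=1$, this says that $\mathbb E\pi_1(X_t)\to\frac{1+b}{2(1+\gamma)}$. The values of $\mathbb E\pi_1$ at $R_t$ and $\xi_{t+1}$ differ from it by at most $r/n$. Multiplying by $n\ell$ gives the stated norms. For $\Sigma=H=I$, equation (3) gives $\omega^2=m^2/(n+m+1)$, so they are asymptotic to $J_I^\star$.

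**Step 4: The limit law.** Let $y$ and $y'$ be independent copies of $s(T)/\sqrt\ell$. By (15), $\mathbb E(y_i-y_i')^2\to0$ uniformly in $i$. Moreover,
$$|y_i^{2j}-y_i'^{\,2j}|\le2j\,|y_i-y_i'|\,(y_i^{2j-1}+y_i'^{\,2j-1}).$$
Cauchy–Schwarz and Step 1 show that $\pi_j(X_T)-\mathbb E\pi_j(X_T)\to0$ in $L^1$, and hence in $L^2$.

The expectations of products in (16) therefore factor asymptotically at time $T$. By induction, $\pi_k(X_T)\to\nu_k$ in probability, where

$$\nu_0=1,\qquad\nu_k+\gamma\sum_{j=1}^k\nu_j\nu_{k-j}=u_k. \tag{17}$$

Since $0\le\nu_k\le u_k\le1$, these are the moments of a unique law $\nu$ on $[0,1]$. The spectral distribution at time $T$ converges to it.

To pass to time $t$, couple the two times so that $s(t)\ge s(T)$. The Wasserstein-1 distance between the two spectral distributions is then $\pi_1(X_t)-\pi_1(X_T)$, whose mean tends to zero by Step 3. Replacing $X_t$ by $R_t$ or $\xi_{t+1}$ changes only $r=o(n)$ eigenvalues.

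Finally, multiply (17) by $z^{-k-1}$ and sum over $k\ge0$, for $|z|>1$. The left side becomes $G+\gamma G(zG-1)$. The $u_k$ are the moments of the uniform law on $[b,1]$, so the right side becomes $\frac1{1-b}\log\frac{z-b}{z-1}$. This is (4). ∎
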